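# Marginal Distributions That Share a Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation matrix is feasible for a distribution if it is the correlation matrix of random variables that all have that distribution. Take any nonempty family of standardized distributions with uniformly integrable squares, for instance a finite family. We construct an infinite correlation matrix whose feasible standardized distributions are exactly those obtained from the family by random linear combinations of independent variables, with variance at most one, and weak limits. As a consequence, the sets of Poisson means, or of gamma shapes, for which an infinite correlation matrix is feasible are exactly the closed additive subsemigroups of $(0,\infty)$.

## 1 Introduction

A partially specified random vector is usually described by its marginal distributions and its correlation matrix. The two cannot be chosen freely, and the chessboard distributions of Ghosh and Henderson (2002) were designed in part to test whether they fit together. We consider the case where all components have the same marginal.

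Most work on this problem fixes the marginal and asks which matrices are feasible. For the uniform marginal, which corresponds to rank correlation, every correlation matrix is feasible in dimension $d\le 9$ (Devroye and Letac 2015). This fails for $d\ge12$ (Wang, Wang and Wang 2019), and already for $d=10$ (Wang and Zhang 2026). Phillips (2026) finds the threshold for the arcsine marginal.

A modeler often faces the opposite question. The correlations are held fixed while the marginal is refitted or stressed. If the matrix is known to be feasible for some marginals, for which others must it be feasible? More generally, what can the set of its feasible marginals look like?

Several transfer rules are known. Feasibility for the symmetric two-point law implies feasibility for every symmetric law with finite variance (Huber and Marić 2015; Hofert and Koike 2019, Proposition 4). Feasibility for a discrete uniform law implies feasibility for the continuous one (Wang and Zhang 2026, Proposition 5.1). In related work, Chaganty and Joe (2006) study the Bernoulli parameters compatible with a given matrix, and Koike, Lin and Wang (2024) describe the matrices that are invariant under changes of the common marginal.

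Our starting point is the replicated copula of Ghosh and Henderson (n.d.). It adds an independent, scaled vector to a vector on a grid, so that marginals are convolved and covariances are added. This operation drives their Theorem 7. If one allows random scale factors, repetition and limits, it also yields both transfer rules above. We call the general operation *replication*.

We prove that replication is the only rule that holds in all dimensions (Theorem 10). Let $\mathcal F$ be a nonempty family of standardized marginals with uniformly integrable squares. Feasibility for all members of $\mathcal F$ implies feasibility for $G$ if, and only if, $G$ is a limit of replicates of $\mathcal F$. Moreover, a single infinite matrix has exactly these feasible marginals. The integrability assumption cannot be dropped (Example 1).

For classical families the answer is explicit. The feasible Poisson means or gamma shapes of an infinite matrix can form any closed additive semigroup, and nothing else (Theorem 12). The feasible Bernoulli parameters in $(0,1/2]$ can form any compact set (Theorem 13). Our matrices are very large, and we make no claim about the dimension in which these effects first appear.

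The difficulty lies in families with two or more members, since one matrix must be feasible for several unrelated marginals without admitting any others by accident. The construction that achieves this is the main contribution of the paper. We combine it with a factorization argument of Wang, Wang and Wang (2019), Strassen's theorem and Grothendieck's inequality. The limit laws in Lemma 11 have a form familiar from Kallenberg (1973), and the main theorem is similar in spirit to the correspondence between relations and operations in Geiger (1968).

Section 2 defines replicates and collects tools. Section 3 gives the construction, which matches the marginals approximately. Section 4 makes the match exact and proves the main theorem, and Section 5 treats the classical families.

## 2 Feasible Matrices and Replicates

A law is *standardized* if it has mean 0 and variance 1. Matrices are finite or countably infinite.

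**Definition 1** A correlation matrix $R$ is *feasible* for a standardized law $F$ if there are random variables $X_i\sim F$ with $EX_iX_j=R_{ij}$. Let $M(R)$ be the set of standardized laws for which $R$ is feasible.

**Definition 2** A *replicate* of a family $\mathcal F$ of standardized laws is the law of a finite sum
$$\beta_1X_1+\dots+\beta_rX_r,$$
where the $X_j$ are independent with laws in $\mathcal F$, and the random vector $\beta$ is independent of them and has $E|\beta|^2\le1$. Let $\langle\mathcal F\rangle$ be the set of standardized laws that are weak limits of replicates of $\mathcal F$.

We use two distances between laws, and sometimes write a random variable in place of its law. The Wasserstein distance $W_2$ is the smallest $L^2$ distance between variables with the given laws. Convergence in $W_2$ means weak convergence together with convergence of second moments, and $W_2^2$ is convex under mixing. A family with *uniformly integrable squares*, meaning that
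$$\lim_{t\to\infty}\ \sup_{F\in\mathcal F}\int_{|x|>t}x^2\,dF(x)=0,\tag{1}$$
is relatively compact in $W_2$. See Villani (2009) for these facts.

The second distance is
$$\rho(F,G)=\sup\Big\{\Big|\int\varphi\,dF-\int\varphi\,dG\Big| : |\varphi|,|\varphi'|,|\varphi''|,|\varphi'''|\le1\Big\}.$$
It is convex under mixing and is at most $\min(2,W_2)$. Convergence in $\rho$ implies weak convergence.

**Proposition 1** *If $\mathcal F\subseteq M(R)$, then $\langle\mathcal F\rangle\subseteq M(R)$. In particular, $M(R)$ is closed in $W_2$.*

**Proof:** Given a replicate $H$, replace each $X_j$ by a vector with the same marginal and correlation matrix $R$, keeping these vectors independent. The resulting sum has marginals $H$ and covariance matrix $E|\beta|^2R$.

Suppose that replicates $H_n$ converge weakly to a standardized $G$. Their variances tend to 1 by Fatou's lemma, so their squares are uniformly integrable. The corresponding vectors are tight in the product topology, and any subsequential limit has marginals $G$ and correlation matrix $R$. $\square$

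The same compactness argument shows that the $d\times d$ matrices feasible for a fixed law form a closed set.

Call a random vector $\zeta$ *isotropic* if $E\zeta\zeta^T$ is the identity. The next lemma is a variant of Theorem 2.2 of Wang, Wang and Wang (2019).

**Lemma 2** *If $EYY^T=AA^T$ for a finite matrix $A$, then, on an enlarged probability space, $Y=A\zeta$ for some isotropic $\zeta$.*

**Proof:** Almost surely $Y$ lies in the column space of $A$. Take $\zeta=A^+Y+(I-A^+A)Z$, where $A^+$ is the Moore–Penrose inverse and $Z$ is an independent standard normal vector. $\square$

For centered variables, write $U\preceq X$ if $E(U-t)_+\le E(X-t)_+$ for all $t$. This is the convex order. If $U$ takes values in a compact interval, Jensen's inequality shows that only $t$ in that interval need be checked. By Strassen (1965), $U\preceq X$ exactly when the two laws can be coupled so that $E[X\mid U]=U$.

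**Lemma 3** *If $F$ is standardized and $U_i\preceq F$ for $i=1,\dots,d$, then the matrix with unit diagonal and off-diagonal entries $EU_iU_j$ is feasible for $F$.*

**Proof:** Given $(U_1,\dots,U_d)$, draw each $X_i\sim F$ from Strassen's coupling with $U_i$. Make the draws conditionally independent, as within a cell of a chessboard distribution. Then $EX_iX_j=EU_iU_j$ for $i\ne j$. $\square$

Finally, we use Grothendieck's inequality in its dual form, together with Krivine's bound $K_G<2$ on the constant (see Pisier 2012).

> If $p_1,\dots,p_d,q_1,\dots,q_d$ lie in the unit ball of a real Hilbert space, then there are random vectors $s,t\in\{-1,1\}^d$ with $\langle p_i,q_j\rangle=2Es_it_j$ for all $i,j$.

## 3 Constructing a Common Matrix

For vectors $\xi_i$ and any isotropic $\zeta$, the variables $\langle\xi_i,\zeta\rangle$ have second moments $\langle\xi_i,\xi_j\rangle$. Changing $\zeta$ can change the marginals, but it does not change this matrix. We construct vectors for which the possible marginals are approximately the desired ones.

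**Theorem 4** *Let $F_1,\dots,F_m$, $m\ge2$, be finitely supported standardized laws, and let $\varepsilon>0$. There are a finite set $\mathcal I$, a random element $\iota$ of $\mathcal I$, and vectors $(\xi_i)_{i\in\mathcal I}$ in a Euclidean space $\mathcal H$ with the following properties.*

*(a) For each $a$ there is an isotropic $\zeta_a$ in $\mathcal H$ such that*
$$\sum_iP(\iota=i)\,W_2^2(\langle\xi_i,\zeta_a\rangle,F_a)\le\varepsilon .$$

*(b) For every isotropic $\zeta$ in $\mathcal H$ that is independent of $\iota$, the law of $\langle\xi_\iota,\zeta\rangle$ is within $\rho$-distance $\varepsilon$ of a replicate of $\{F_1,\dots,F_m\}$.*

For a single law one could take $\xi_\iota=v/\sqrt N$, where $v$ is a sample of size $N$, and let $\zeta$ select a random entry. For several laws we first write the selection of an entry as a martingale. Each increment is a linear form in the sample times a noise term. We then build the noise for each law out of the linear forms of the other laws, so that a single product of linear forms serves all $m$ laws. Finally we store these products in random coordinates, which prevents $\zeta$ from exploiting the dependence between them.

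We begin with the martingale.

**Lemma 5** *For each $N\ge2$ there are numbers $\alpha_1,\dots,\alpha_K\ge0$ with $\sum\alpha_k^2<1$, and bounded continuous functions $h_k:\mathbb R^{k-1}\to\mathbb R^N$, with the following properties. For independent standard normal $Z_1,\dots,Z_K$ we have $E|h_k(Z_1,\dots,Z_{k-1})|^2=1$. Also, the vector*
$$\beta=\sum_{k=1}^K\alpha_k\,h_k(Z_1,\dots,Z_{k-1})\,Z_k$$
*is within $W_2$-distance $2/\sqrt N$ of a uniformly chosen standard basis vector.*

**Proof:** Let $B$ be a Brownian motion, and divide the line into $N$ intervals of equal probability for $B_1$. Let $\chi\in\mathbb R^N$ be the indicator vector of the interval containing $B_1$, and put $u(t,x)=E[\chi\mid B_t=x]$. For $t<1$, Itô's formula gives
$$u(t,B_t)-u(0,0)=\int_0^t\partial_xu(s,B_s)\,dB_s .$$
As $t\to1$ this converges in $L^2$ to $\chi-u(0,0)$, which has mean square $1-1/N$. Also $|u(0,0)|=1/\sqrt N$.

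For fixed $t<1$ the function $\partial_xu$ is bounded and continuous on $[0,t]\times\mathbb R$, so the integral is an $L^2$ limit of its Riemann sums. Take $\beta$ to be a sufficiently accurate Riemann sum with $t$ close to 1, and normalize its coefficients. If a coefficient vanishes, take $\alpha_k=0$ and let $h_k$ be a constant unit vector. $\square$

The construction has three parameters $N$, $\Delta$ and $n$, which will be chosen large in that order. Fix $N$ and the objects in Lemma 5. Choose $M\ge1$ so that $|\langle v,h_k(z)\rangle|\le M$ for all $k$ and $z$, whenever the entries of $v$ lie in the supports of the $F_a$.

**Sites and edges.** A *direction* is a pair $t=(k,j)$ with $1\le k\le K$ and $1\le j\le\Delta$. Its *level* is $k$. A *position* is a vector $s\in(\mathbb Z/m\mathbb Z)^{K\Delta}$ with one coordinate for each direction, and $u_t$ denotes the unit vector in direction $t$.

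A *block* consists of the *sites* $(a,s)$, where $s$ is a position and $a\in\{1,\dots,m\}$ is the *type* of the site. For each direction $t$ and position $s$, the block has an *edge*
$$e=\{(a,\,s+a\,u_t):a=1,\dots,m\},$$
whose level is that of $t$. Write $e_a$ for the site of type $a$ in $e$. Each site lies in exactly one edge of each direction.

Take $n$ disjoint blocks. There are then $L=nm^{K\Delta}$ sites of each type, and $K\Delta L$ edges.

**Lemma 6** *Two edges of different directions share at most one site. Any nonempty family of pairwise intersecting edges has a common site.*

**Proof:** If edges of directions $t\ne t'$ share sites of types $a$ and $b$, then $(a-b)(u_t-u_{t'})=0$, so $a=b$.

Three distinct, pairwise intersecting edges have distinct directions $t,t',t''$. Suppose the first two meet in a site of type $a$, the last two in one of type $b$, and the first and last in one of type $c$. Adding the three equations between positions gives
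$$(a-c)u_t+(b-a)u_{t'}+(c-b)u_{t''}=0 .$$
Hence $a=b=c$, and the third edge contains the common site of the first two. The second claim follows. $\square$

**The space.** Write $[L]=\{1,\dots,L\}$ and call the elements of $[L]^m$ *cells*. Define finite sets $\Theta_k$ of *histories* and $C_k$ of coordinates recursively. The set $\Theta_0$ has one element, and
$$C_k=[L]^m\times\Theta_{k-1}^m,\qquad \Theta_k=\Theta_{k-1}\times\{-1,1\}^{C_k}.$$
Thus a history is a sequence $x=(\sigma_1,\dots,\sigma_k)$ of arrays of signs. We write $x^l$ for its first $l$ terms and put $q_k=|\Theta_{k-1}|$.

Let $\mathcal H=\bigoplus_{k=1}^K\mathbb R^{C_k}$. Its coordinates are denoted by $(k;c,\mathbf x)$, where $c$ is a cell and $\mathbf x=(x_1,\dots,x_m)\in\Theta_{k-1}^m$.

**The vectors.** The random index $\iota=(\pi,v,g)$ consists of the following independent choices.

1. For each type $a$, a uniformly random bijection $\pi_a$ from the sites of that type to $[L]$. It places each edge $e$ in the cell $\pi(e)=(\pi_1(e_1),\dots,\pi_m(e_m))$. Different edges occupy different cells.
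2. For each site $p$ of type $a$, a vector $v_p$ of $N$ independent samples from $F_a$.
3. For each edge $e$ of level $k$ and each $\mathbf x\in\Theta_{k-1}^m$, a fair sign $g(e,\mathbf x)$.

Let $\mathcal I$ be the finite set of possible outcomes. For a site $p$ of type $a$, a history $x\in\Theta_{k-1}$ and an array $\sigma\in\{-1,1\}^{C_k}$, define recursively
$$D_k(p,x)=\big\langle v_p,\ h_k\big(Z_1(p,x^1),\dots,Z_{k-1}(p,x^{k-1})\big)\big\rangle,\tag{2}$$
$$Z_k\big(p,(x,\sigma)\big)=\frac1{\sqrt{\Delta q_k^{m-1}}}\sum_{\substack{e\ni p\\ \text{of level }k}}\ \sum_{\mathbf x:\,x_a=x}\sigma(\pi(e),\mathbf x)\,g(e,\mathbf x)\prod_{b\ne a}D_k(e_b,x_b).\tag{3}$$
For each edge $e$ of level $k$, set
$$\xi_\iota(k;\pi(e),\mathbf x)=\frac{\alpha_k}{\sqrt{L\Delta q_k^m}}\;g(e,\mathbf x)\prod_{b=1}^mD_k(e_b,x_b).\tag{4}$$
All other coordinates of $\xi_\iota$ are zero.

**Lemma 7** *Condition on $\pi$, and fix a site $p$ and a level $k$.*

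*(i) The function $D_k(p,\cdot)$ depends only on samples from the block of $p$ and on signs of edges of level less than $k$ in that block.*

*(ii) As $p'$ ranges over the $1+(m-1)\Delta$ sites on the level-$k$ edges through $p$, the functions $D_k(p',\cdot)$ are independent.*

*(iii) For these sites $p'\ne p$, the function $D_k(p',\cdot)$ does not involve $v_p$. Neither does $Z_k(p,\cdot)$.*

**Proof:** Put two sites in the same *$k$-class* if they lie in the same block and their positions agree in all directions of level at least $k$. Every edge of level less than $k$ lies within one $k$-class. The *data* of a $k$-class are the samples at its sites and the signs of its edges of level less than $k$.

By induction in (2) and (3), the functions $Z_1(p,\cdot),\dots,Z_{k-1}(p,\cdot)$ and $D_k(p,\cdot)$ depend only on the data of the $k$-class of $p$. Indeed, the level-$k$ edges through $p$, and the $k$-classes of their sites, all lie in the $(k+1)$-class of $p$. This proves (i).

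If $p=(a,s)$, the other sites in (ii) have positions $s+(b-a)u_{(k,j)}$ with $b\ne a$. These sites and $p$ lie in pairwise different $k$-classes, which gives (ii) and (iii). $\square$

**Proof of Theorem 4(a):** Choose $y\in[L]$ and $x=(\sigma_1,\dots,\sigma_K)\in\Theta_K$ uniformly, independently of each other and of $\iota$. Put
$$\zeta_a(k;c,\mathbf x)=\sqrt{Lq_k}\;\mathbf 1\{c_a=y,\ x_a=x^{k-1}\}\;\sigma_k(c,\mathbf x).$$
Each coordinate has mean square 1. In the product of two different coordinates, the sign of one with the larger level (either one, if the levels agree) is independent of all other factors. Hence $\zeta_a$ is isotropic. With $p=\pi_a^{-1}(y)$, equations (2)–(4) give
$$\langle\xi_\iota,\zeta_a\rangle=\sum_k\alpha_kD_k(p,x^{k-1})Z_k(p,x^k)=\langle v_p,\beta_p(x)\rangle,\tag{5}$$
where $\beta_p(x)$ is the vector $\beta$ of Lemma 5 with $Z_k(p,x^k)$ in place of $Z_k$.

Fix $\iota$ and $p$. Given $x^{k-1}$, the variable $Z_k(p,x^k)$ is a weighted sum of independent fair signs. The absolute values of the weights do not depend on $x^{k-1}$ and are at most $M^{m-1}/\sqrt\Delta$. So $Z_1(p,x^1),\dots,Z_K(p,x^K)$ are independent, with variances
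$$V_k(p)=\frac1\Delta\sum_{\substack{e\ni p\\ \text{of level }k}}\ \prod_{b\ne a}\|D_k(e_b,\cdot)\|^2\le M^{2m-2}.$$
Here $\|\cdot\|^2$ is the mean square over histories.

We claim that, as $\Delta\to\infty$, the law of $Z_k(p,x^k)$ given $\iota$ tends to the standard normal law in $W_2$. The convergence is in probability over $(v,g)$, uniformly in $n$, $\pi$ and $p$.

Suppose this holds at all levels below $k$. For any site $p'$, the vector $v_{p'}$ is isotropic and, by Lemma 7(iii), independent of the functions $Z_l(p',\cdot)$. Since $h_k$ is bounded and continuous, expectations given $\pi$ satisfy
$$E\|D_k(p',\cdot)\|^2=E\big|h_k\big(Z_1(p',x^1),\dots,Z_{k-1}(p',x^{k-1})\big)\big|^2\longrightarrow1$$
uniformly. Lemma 7(ii) now gives $EV_k(p)\to1$ and $\operatorname{Var}V_k(p)\le M^{4m}/\Delta$. The weights tend to zero uniformly, so the central limit theorem proves the claim at level $k$.

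The map defining $\beta$ is continuous and has at most linear growth. Hence the law of $\beta_p(x)$ given $\iota$ tends to that of $\beta$ in $W_2$, in the same uniform sense. Its second moment is bounded by a constant, so the convergence also holds in mean square.

For a sample $v$ of size $N$ from $F_a$, let $F_v$ be its empirical law, and put $\delta_N^2=\max_aEW_2^2(F_v,F_a)$. Then $\delta_N\to0$. Given $v$, the inner product of $v$ with a uniformly chosen basis vector has law $F_v$. Lemma 5, the isotropy of $v$, equation (5) and the convexity of $W_2^2$ therefore give
$$\limsup_{\Delta\to\infty}\ \sup_n\ \sum_iP(\iota=i)\,W_2^2(\langle\xi_i,\zeta_a\rangle,F_a)\le\big(2/\sqrt N+\delta_N\big)^2 .$$
By (5) we also have $E|\xi_\iota|^2=E\langle\xi_\iota,\zeta_a\rangle^2\to\sum\alpha_k^2<1$, uniformly in $n$. We can thus fix $N$, and then $\Delta$, so that for every $n$ property (a) holds and
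$$E|\xi_\iota|^2\le1.\tag{6}$$
$\square$

**Proof of Theorem 4(b):** It remains to choose $n$. Below, $C$ denotes constants that depend on neither $n$ nor $\zeta$. In particular, a block has at most $C$ edges.

Write $\langle\xi_\iota,\zeta\rangle=\sum_eT_e$, where for $e$ of level $k$
$$T_e=\frac{\alpha_k}{\sqrt{L\Delta q_k^m}}\sum_{\mathbf x}g(e,\mathbf x)\,\zeta(k;\pi(e),\mathbf x)\prod_bD_k(e_b,x_b).$$
Define the weights of a cell and of an edge by
$$w(c)=\frac1L\sum_k\frac1{q_k^m}\sum_{\mathbf x}\zeta(k;c,\mathbf x)^2,\qquad w_e=w(\pi(e)).$$
Isotropy gives $Ew(c)=K/L$. Since $\pi$ is independent of $\zeta$,
$$E\sum_ew_e=K^2\Delta.\tag{7}$$

Let $E'$ denote expectation given $(\zeta,\pi)$. Under this conditioning, different blocks are independent. By Lemma 7(i), the signs $g(e,\cdot)$ appear neither in their own coefficients in $T_e$, nor in any other $T_f$ of equal or lower level. Therefore
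$$E'T_e=0,\qquad E'T_eT_f=0\ \ (e\ne f),\qquad E'T_e^2\le Cw_e,\qquad E'|T_e|^3\le Cw_e^{3/2}.\tag{8}$$
The last bound uses the fact that the fourth moment of a weighted sum of fair signs is at most three times its squared variance.

*Step 1: within each block, the edges of large weight share a site.* Put $\eta=L^{-1/8}$. Let $A$ be the event that no block contains two disjoint edges that both have weight greater than $\eta^2$.

Set $\bar w=L^{1-m}\sum_cw(c)$, so that $E\bar w=K$. The fraction of cells with weight greater than $\eta^2$ is at most $\bar w/(L\eta^2)$. Two disjoint edges land in any given pair of cells with probability at most $(L(L-1))^{-m}\le2^mL^{-2m}$. There are at most $CL$ pairs of edges that lie in a common block. Thus
$$P(A^c\mid\zeta)\le CL\Big(\frac{\bar w}{L\eta^2}\Big)^2=C\bar w^2\eta^4 .$$
Since $\min(1,z^2)\le z$ for $z\ge0$, it follows that $P(A^c)\le C\eta^2$.

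Call a block *heavy* if it has an edge of weight greater than $\eta$, and *light* otherwise. On $A$, Lemma 6 provides in each heavy block $r$ a site $p(r)$ that lies on all its edges of weight greater than $\eta^2$. Take the first such site in a fixed ordering. The event $A$, the heavy blocks and these sites are determined by $(\zeta,\pi)$. The next two steps take place on $A$.

*Step 2: heavy blocks.* In each heavy block $r$, delete the terms $T_e$ with $p(r)\notin e$. All of them have $w_e\le\eta^2$. By (7), the expected number of heavy blocks is at most $C/\eta$. So by (8) the sum of the deleted terms has mean square at most $C\eta$.

By (2) and Lemma 7(iii), what remains of block $r$ is
$$\sum_{e\ni p(r)}T_e=\langle v_{p(r)},\gamma_r\rangle ,$$
where $\gamma_r$ depends only on $(\zeta,\pi)$ and on the samples and signs of that block other than $v_{p(r)}$.

*Step 3: light blocks.* Let $S_r$ be the sum of the $T_e$ over a light block $r$, and put $s_r^2=E'S_r^2$. Replace the $S_r$, one at a time, by $s_rX_r$, where the $X_r\sim F_1$ are new independent variables.

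The first two conditional moments agree. By Taylor's formula, as in Lindeberg's proof of the central limit theorem, the conditional expectation of a test function in the definition of $\rho$ changes by at most
$$\frac16\sum_{r\text{ light}}\big(E'|S_r|^3+s_r^3E|X_r|^3\big)\le C\sum_{e:\,w_e\le\eta}w_e^{3/2}\le C\eta^{1/2}\sum_ew_e .$$
By (7), this has mean at most $C\eta^{1/2}$.

*Step 4: the result is a replicate.* We have shown that $\rho(\langle\xi_\iota,\zeta\rangle,Y)\le C\eta^{1/2}$, where
$$Y=\mathbf 1_A\Big(\sum_{r\text{ heavy}}\langle v_{p(r)},\gamma_r\rangle+\sum_{r\text{ light}}s_rX_r\Big).$$
Given $\zeta$, $\pi$ and all the $\gamma_r$, the entries of the $v_{p(r)}$ and the $X_r$ are independent, with laws among $F_1,\dots,F_m$. So $Y$ has the law of a linear combination, with independent random coefficients, of a fixed list containing $nN$ independent samples from each $F_a$.

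The mean square length of the coefficient vector is $EY^2$. By (8), isotropy and (6),
$$EY^2\le\sum_eET_e^2=E\langle\xi_\iota,\zeta\rangle^2=E|\xi_\iota|^2\le1 .$$
Hence the law of $Y$ is a replicate. Choosing $n$ so that $C\eta^{1/2}\le\varepsilon$ completes the proof. $\square$

## 4 The Modeling Power of a Correlation Matrix

Theorem 4 matches finitely many marginals approximately. We now obtain a matrix that matches a whole family exactly. The first step is a reduction to finitely many discrete laws. Write $\lambda F$ for the law of $\lambda X$ when $X\sim F$.

**Lemma 8** *Let $\mathcal F$ be a nonempty family of standardized laws satisfying (1), let $0<\delta<1$, and put $\lambda=1-\delta$. There are finitely supported standardized laws $F_1,\dots,F_m$, each within $W_2$-distance $\delta$ of a member of $\mathcal F$, such that every $F\in\mathcal F$ satisfies $\lambda F_a\preceq F$ for some $a$.*

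**Proof:** Let $X$ have a law in the $W_2$-closure of $\mathcal F$, which is compact. Divide the line into finitely many intervals, and let $X'$ be the conditional mean of $X$ given its interval. A suitable division makes the standard deviation $s$ of $X'$ satisfy $s>\lambda$ and $E(X'/s-X)^2=2-2s<\delta^2$.

Let $t$ lie strictly between the extreme values of $X'$. The convex function $\kappa\mapsto E(\kappa X'-t)_+$ is strictly larger at $1$ than at $0$. For $\kappa=\lambda/s<1$ we get
$$E(\kappa X'-t)_+<E(X'-t)_+\le E(X-t)_+ .$$
The gap is bounded below on the compact interval spanned by the values of $\kappa X'$. The right side is 1-Lipschitz in the law of $X$ with respect to $W_2$. Hence $\lambda X'/s\preceq F$ for all standardized $F$ in a neighborhood of the law of $X$. Take a finite subcover, and let the $F_a$ be the corresponding laws of $X'/s$. $\square$

**Theorem 9** *Let $\mathcal F$ be a nonempty family of standardized laws satisfying (1), and let $0<\delta<1$. There is a finite correlation matrix $R_\delta$ such that $\mathcal F\subseteq M(R_\delta)$ and every $G\in M(R_\delta)$ is within $\rho$-distance $10\sqrt\delta$ of a replicate of $\mathcal F$.*

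**Proof:** Take $\lambda$ and $F_1,\dots,F_m$ from Lemma 8, repeating a law if necessary so that $m\ge2$. Let
$$c=\frac\lambda2\min_a\int x_+\,dF_a(x)>0 .$$
Every centered $U$ with $|U|\le c$ satisfies $U\preceq\lambda F_a$ for all $a$. Indeed, for $|t|\le c$ and $X\sim F_a$ we have $E(U-t)_+\le c\le E(\lambda X-t)_+$.

Choose $\varepsilon\in(0,\delta]$ with $7\varepsilon m\le\delta c^2$, and apply Theorem 4 with accuracy $\varepsilon^3/m$. By Markov's inequality, the set
$$\mathcal I_0=\{i: W_2(\langle\xi_i,\zeta_a\rangle,F_a)\le\varepsilon\text{ for all }a\}$$
has $P(\iota\in\mathcal I_0)\ge1-\varepsilon$. For $i\in\mathcal I_0$ we have $1-\varepsilon\le|\xi_i|\le1+\varepsilon$. Let $\Gamma=(\langle\xi_i,\xi_j\rangle)_{i,j\in\mathcal I_0}$.

*The matrix.* Fix $a$ and put $U_i=\langle\xi_i,\zeta_a\rangle$. On a common space, choose $X_i^a\sim F_a$ with $E(X_i^a-U_i)^2\le\varepsilon^2$ for all $i\in\mathcal I_0$. Let $R^a$ be the correlation matrix of $X^a$. Then $R^a_{ij}-\Gamma_{ij}$ is the inner product in $L^2\oplus L^2$ of
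$$\big((X_i^a-U_i)/\varepsilon,\ U_i\big)\qquad\text{and}\qquad\big(\varepsilon X_j^a,\ X_j^a-U_j\big).$$
These vectors have lengths at most $\sqrt5$ and $\sqrt2\,\varepsilon$. Since $2\sqrt{10}<7$, Grothendieck's inequality gives random sign vectors $s,t$ with $R^a-\Gamma=7\varepsilon\,Est^T$. This matrix is symmetric, so
$$R^a-\Gamma=7\varepsilon(P^a-Q^a),$$
where $P^a$ and $Q^a$ are the second moment matrices of $(s+t)/2$ and $(s-t)/2$. Multiplying by an independent fair sign shows that both are covariance matrices of centered vectors with entries in $[-1,1]$.

Now define
$$S=\lambda^3\Big(\Gamma+7\varepsilon\sum_bP^b\Big).$$
With $\tau^2=7\varepsilon m\lambda^3/\delta\le c^2$, we have for every $a$
$$S=(1-\delta)\,\lambda^2R^a+\delta\,\frac{\tau^2}m\Big(Q^a+\sum_{b\ne a}P^b\Big).$$
Thus $S$ is the covariance matrix of a mixture of $\lambda X^a$ and centered vectors with entries in $[-c,c]$. Every marginal of this mixture is $\preceq\lambda F_a$. In particular $S_{ii}\le1$.

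Let $R_\delta$ be $S$ with its diagonal raised to 1. By Lemmas 3 and 8, $R_\delta$ is feasible for every $F\in\mathcal F$.

*Its feasible marginals.* Suppose $Y$ has marginals $G$ and correlation matrix $R_\delta$. The matrix $R_\delta-\lambda^3\Gamma$ is positive semidefinite. So $R_\delta=AA^T$, where row $i$ of $A$ consists of $\lambda^{3/2}\xi_i$ followed by further coordinates. Lemma 2 gives an isotropic $\zeta$ in $\mathcal H$ with
$$E\big(Y_i-\lambda^{3/2}\langle\xi_i,\zeta\rangle\big)^2=1-\lambda^3|\xi_i|^2\le1-\lambda^5\le5\delta .$$
Hence $W_2(G,\langle\xi_i,\zeta\rangle)\le\sqrt{5\delta}+3\delta$ for $i\in\mathcal I_0$. Taking $\iota$ independent of $\zeta$, we obtain
$$\rho(G,\langle\xi_\iota,\zeta\rangle)\le\sqrt{5\delta}+3\delta+2\varepsilon .$$

By Theorem 4(b), the law of $\langle\xi_\iota,\zeta\rangle$ is within $\varepsilon$ of a replicate of $\{F_1,\dots,F_m\}$. Replace each sample in that replicate by a sample from a nearby member of $\mathcal F$, using independent optimal couplings. The errors are centered and independent, so the sum moves by at most $\delta$ in $L^2$. The total distance is at most $\sqrt{5\delta}+7\delta\le10\sqrt\delta$. $\square$

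We can now give the main result.

**Theorem 10** *Let $\mathcal F$ be a nonempty family of standardized laws with uniformly integrable squares. There is an infinite correlation matrix $R$, block diagonal with finite blocks, such that*
$$M(R)=\langle\mathcal F\rangle .$$
*For a standardized law $G$, the following are equivalent.*

*(i) Every finite correlation matrix that is feasible for each member of $\mathcal F$ is feasible for $G$.*

*(ii) $G$ is a weak limit of replicates of $\mathcal F$.*

**Proof:** Proposition 1 shows that (ii) implies (i). If (i) holds, then $G\in M(R_{1/k})$ for all $k\ge2$, and this implies (ii) by Theorem 9. Hence $\bigcap_kM(R_{1/k})=\langle\mathcal F\rangle$.

Let $R$ have the diagonal blocks $R_{1/2},R_{1/3},\dots$. Different blocks can be generated independently, so $M(R)$ equals this intersection. $\square$

Every finite family satisfies (1). For infinite families, some such assumption is needed.

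**Example 1** For $n\ge20$, let $F_n$ put mass $\frac12n^{-2j-1}$ at each of $\pm n^j$, $j=1,\dots,n$, and its remaining mass at 0. These laws are standardized. Let $\mathcal F=\{F_n:n\ge20\}$, and let $G$ be the law of the difference of two independent Poisson variables with mean $1/2$. We show that (i) holds and (ii) fails.

Suppose a finite vector $X$ has marginals $F_n$ and correlation matrix $R$. Write $X=\sum_jn^jS_j$, where $S_j$ records the signs of the components of absolute value $n^j$ and is zero elsewhere. The compound Poisson vector with intensity measure $\sum_jn^{2j}P(S_j\in\cdot)$ has marginals $G$ and covariance matrix $\sum_jn^{2j}ES_jS_j^T$. The entries of this matrix differ from those of $R$ by at most
$$2\sum_{j<l}n^{j+l}\,n^{-2l-1}\le\frac2{n-1}.$$
The matrices feasible for $G$ form a closed set, so (i) holds.

The characteristic function
$$\hat F_n(u)=1-\sum_jn^{-2j-1}(1-\cos n^ju)$$
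takes values in $[0,1]$. In $\hat F_n(2u)-\hat F_n(u)$, the terms with $n^j|u|\le\pi/2$ are nonpositive, and the others sum to at most $u^2/n$. Taking products and averaging over the coefficients, we find that every replicate $H$ satisfies $\hat H(2u)\le\hat H(u)+u^2/20$. This inequality passes to weak limits. But $\hat G(2\pi)=1$ and $\hat G(\pi)=e^{-2}$, so (ii) fails.

## 5 Poisson, Gamma and Bernoulli Marginals

To apply Theorem 10 we need a description of limits of replicates.

**Lemma 11** *Let $\mathcal F$ be a $W_2$-compact family of standardized laws. Every $G\in\langle\mathcal F\rangle$ is a mixture of laws of sums*
$$\sigma Z+\sum_{j\ge1}b_jX_j,\tag{9}$$
*where $\sigma$ and the $b_j$ are constants with $\sum b_j^2<\infty$, the variables are independent, $Z$ is standard normal, and each $X_j$ has a law $F_j\in\mathcal F$.*

**Proof:** Parametrize (9) by $(r,(b_j),(F_j))$, where $r\ge0$, $|b_1|\ge|b_2|\ge\cdots$ and $\sigma^2=r^2-\sum b_j^2\ge0$. In the product topology each set $\{r\le C\}$ is compact. The characteristic function of (9) is
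$$e^{-u^2r^2/2}\prod_j\hat F_j(ub_j)\,e^{u^2b_j^2/2}.$$
Compactness implies (1), so $\hat F(z)e^{z^2/2}=1+o(z^2)$ as $z\to0$, uniformly over $\mathcal F$. Since $|b_j|\le r/\sqrt j$, the product converges uniformly on $\{r\le C\}$ for fixed $u$. It is therefore continuous in the parameter.

A replicate is a mixture over this parameter space with $Er^2\le1$. These mixing laws are tight. Along a sequence of replicates converging to $G$, any subsequential limit of the mixing laws represents $G$. $\square$

**Theorem 12** *Let $F_\lambda$, $\lambda>0$, be either the standardized Poisson laws with mean $\lambda$ or the standardized gamma laws with shape $\lambda$. A set $P\subseteq(0,\infty)$ equals $\{\lambda:F_\lambda\in M(R)\}$ for some infinite correlation matrix $R$ if, and only if, $P$ is closed in $(0,\infty)$ and closed under addition.*

**Proof:** Necessity follows from Proposition 1, since $F_{\lambda+\mu}$ is a replicate of $\{F_\lambda,F_\mu\}$.

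For sufficiency, first suppose that $P$ is empty. Apply Theorem 10 to the normal law, all of whose replicates are symmetric. If instead $\inf P=0$, then $P=(0,\infty)$ and the identity matrix will do.

Otherwise let $\lambda_0=\min P>0$, and let $\mathcal F$ consist of the $F_\lambda$, $\lambda\in P$, and the standard normal law. This family is compact in $W_2$. By Theorem 10, it suffices to show that $F_\mu\in\langle\mathcal F\rangle$ implies $\mu\in P$.

Let $X(\lambda)$ be the unstandardized variable, with unit scale in the gamma case, so that its mean and variance are both $\lambda$. By Lemma 11, the law of $X(\mu)-\mu$ is a mixture of laws of independent sums
$$\sigma Z+\sum_jb_j\big(X_j(\lambda_j)-\lambda_j\big),\qquad\lambda_j\in P.$$
Almost every such sum is bounded below by $-\mu$. So is each finite subsum, because the remaining terms are centered and hence have a nonpositive sum with positive probability. The support of $X(\lambda)$ has minimum 0 and is unbounded above. It follows that
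$$\sigma=0,\qquad b_j\ge0,\qquad\sum_jb_j\lambda_j\le\mu .$$

Let $\psi(t)=\log Ee^{t(X(1)-1)}$. This is $e^t-1-t$ in the Poisson case. In the gamma case it is $-\log(1-t)-t$ for $t<1$ and is infinite otherwise. Suppose that, for some $\delta>0$, the sums with some $b_j\ge1+\delta$ have mixing probability $\kappa>0$. Jensen's inequality, applied to the other terms, gives
$$e^{\mu\psi(t)}\ge\kappa\,e^{\lambda_0\psi((1+\delta)t)}\qquad\text{for all }t>0 .$$
This fails for large $t$ in the Poisson case, and at $t=1/(1+\delta)$ in the gamma case. So almost surely all $b_j\le1$.

The variance of almost every sum thus satisfies
$$\sum_jb_j^2\lambda_j\le\sum_jb_j\lambda_j\le\mu .$$
These variances average to $\mu$, so equality holds almost surely. Then every $b_j$ is 0 or 1, and $\mu$ is a finite sum of elements of $P$. $\square$

For example, some correlation matrix is feasible for Poisson marginals with means 2 and 3, and infeasible for mean 1000.5. A single finite block of $R$ already has this property. For binary marginals, even closure under addition has no counterpart.

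**Theorem 13** *Let $F_p$ be the standardized Bernoulli law with parameter $p\in(0,1/2]$, and let $P\subset(0,1/2]$ be nonempty and compact. There is an infinite correlation matrix that is feasible for $F_p$ if, and only if, $p\in P$. If $Q\subset(0,1/2]$ is compact and disjoint from $P$, there is a finite correlation matrix that is feasible for all $p\in P$ and for no $p\in Q$.*

**Proof:** Apply Theorem 10 to the compact family $\mathcal F=\{F_p:p\in P\}$, and suppose $F_q\in\langle\mathcal F\rangle$. In Lemma 11, almost every component is centered and supported on the two atoms of $F_q$, so it equals $F_q$.

A sum of two independent nondegenerate variables has at least three points in its support. So (9) reduces to a single term $b_jX_j$. Comparing the masses of the atoms gives $q\in P$.

For the last claim, consider the set of $q\in Q$ for which the first $k$ blocks of the matrix are feasible. These sets are compact by Proposition 1. They decrease with $k$ and have empty intersection, so one of them is empty. $\square$

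The feasible parameters of a finite matrix can therefore form a set with arbitrarily many connected components. In particular, checking feasibility at two parameter values does not establish it between them.

Our proof applies when all components share one marginal, and the dimension it produces grows like a tower of exponentials in $K$. We do not know how far that dimension can be reduced, or what the corresponding theorem is for components with different marginals.

## References

Chaganty, N. R., and H. Joe. 2006. Range of correlation matrices for dependent Bernoulli random variables. *Biometrika* 93:197–206.

Devroye, L., and G. Letac. 2015. Copulas with prescribed correlation matrix. In *Séminaire de Probabilités XLVII*, Lecture Notes in Mathematics 2137, 585–601. Springer.

Geiger, D. 1968. Closed systems of functions and predicates. *Pacific Journal of Mathematics* 27:95–100.

Ghosh, S., and S. G. Henderson. 2002. Chessboard distributions and random vectors with specified marginals and covariance matrix. *Operations Research* 50:820–834.

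Ghosh, S., and S. G. Henderson. n.d. Manuscript on chessboard distributions and replicated copulas.

Hofert, M., and T. Koike. 2019. Compatibility and attainability of matrices of correlation-based measures of concordance. *ASTIN Bulletin* 49. arXiv:1810.07126.

Huber, M., and N. Marić. 2015. Multivariate distributions with fixed marginals and correlations. *Journal of Applied Probability* 52. arXiv:1311.2002.

Kallenberg, O. 1973. Canonical representations and convergence criteria for processes with interchangeable increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 27:23–36.

Koike, T., L. Lin, and R. Wang. 2024. Invariant correlation under marginal transforms. *Journal of Multivariate Analysis*. arXiv:2306.11188.

Phillips, C. 2026. Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.

Pisier, G. 2012. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society* 49:237–323.

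Strassen, V. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36:423–439.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Wang, B., R. Wang, and Y. Wang. 2019. Compatible matrices of Spearman's rank correlation. *Statistics and Probability Letters* 151:67–72.

Wang, R., and Z. Zhang. 2026. The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.
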